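# Learning polytrees of unbounded degree with unknown skeleton

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a black-box reduction from learning a polytree on binary variables to two problems about a single node: PAC-learning its conditional probability function under product distributions, and a two-sample testing problem. The reduction needs no skeleton, no bound on the in-degree, and no faithfulness or positivity assumption, and its output is a polytree. It follows that polytrees built from sigmoid, noisy-OR, threshold and parity nodes of arbitrary fan-in are learnable in KL divergence in polynomial time. The same holds for nodes drawn from any agnostically learnable class. We also show that finding a good graph of in-degree $d$ takes $2^{d/2}\cdot\mathrm{poly}(n/\varepsilon)$ samples, although a single probability table has $2^d$ entries, and that the exponent $d/2$ is optimal.

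## 1 Introduction

A basic goal of distribution learning is to determine which high-dimensional models can be estimated efficiently from samples. A *Bayes net* on $n$ bits consists of a directed acyclic graph and, for each node $v$ with parents $\pi(v)$, a *mechanism* $f_v(x_{\pi(v)})=\Pr[X_v=1\mid x_{\pi(v)}]$. It is a *polytree* if the underlying undirected graph, the *skeleton*, is a forest. It is a *$d$-polytree* if, in addition, all in-degrees are at most $d$.

For $d=1$, the Chow–Liu algorithm is an efficient PAC learner (Bhattacharyya et al., 2023; Daskalakis and Pan, 2021). Choo, Yang, Bhattacharyya and Canonne (2024) learn $d$-polytrees when the skeleton is supplied. For binary variables they use $\tilde O(n2^d/\varepsilon)$ samples and $n^{O(d)}$ tests.

Their degree bound does two jobs. It keeps each mechanism simple, and it allows the algorithm to enumerate parent sets. Some assumption of the first kind is unavoidable. However, standard mechanisms such as the sigmoid and the noisy-OR stay simple however many parents they have, and then enumeration is impossible. Nor can one rely on small marginals, since a parity of many uniform parents is invisible to all of them. This leaves a basic question: *is learning a polytree any harder than handling one of its nodes?*

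**Contributions.** We show that it is not, if "handling" means learning and testing. Let $\mathcal F$ be a class of mechanisms. An *$\mathcal F$-polytree* is a polytree distribution whose mechanisms lie in $\mathcal F$. A *learner* for $\mathcal F$ is an ordinary realizable PAC learner, required to work only on independent inputs. A *tester* for $\mathcal F$ tells two identical distributions from two that differ because, on some unknown coordinates, one node and its parents have been split apart. It returns a single bit and does not locate the difference. Section 2 gives precise definitions, including the mild condition that $\mathcal F$ be *closed*.

**Theorem 1.** *Let $\mathcal F$ be a closed class with a learner and a tester. Given $\varepsilon,\delta\in(0,1)$ and samples from any $\mathcal F$-polytree $P$ on $n$ bits, an algorithm outputs a polytree distribution $\hat P$ with $d_{\rm KL}(P\|\hat P)\le\varepsilon$, with probability at least $1-\delta$.*

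*It calls the learner on fewer than $n$ inputs with accuracy $\Theta(\varepsilon^2/n^2)$. It calls the tester on $O(n^3)$ coordinates with distance $1/\mathrm{poly}(n,1/\varepsilon,m_L)$, where $m_L$ is the learner's sample size. Its time and sample complexity are polynomial in $n$, $1/\varepsilon$, $1/\delta$ and the cost of these calls. If $P$ is a $d$-polytree with $d\ge1$, then so is $\hat P$.*

A learner is necessary, since one node with independent parents is already a polytree. So, **for every closed class with a polynomial-time tester, polytrees are learnable in polynomial time if and only if a single node is.** Testers exist for many classes, and in particular for all monotone mechanisms.

**Corollary 2.** *With unknown skeleton and arbitrary in-degree, the following are learnable.*

1. *Polytrees whose nodes are any combination of noisy-ORs, linear threshold functions, parities, and sigmoids with weights bounded by $W$, in time $\mathrm{poly}(n,W,1/\varepsilon,1/\delta)$.*
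2. *$\mathcal F$-polytrees for any closed $\mathcal F$ whose level sets $\mathbf 1[f\ge\theta]$ lie in a class that is agnostically learnable in polynomial time, possibly improperly. The time is polynomial.*
3. *$\mathcal F$-polytrees for any closed $\mathcal F$ whose level sets have constant-depth circuits of polynomial size, in quasi-polynomial time. This includes tables given by decision trees.*

Choo et al. prove an $\Omega(n/\varepsilon)$ lower bound for finding a good orientation when $d=2$, and ask how their hardness result extends to general $d$. We determine the exponential dependence on $d$. Write $P_G=\prod_vP(v\mid\pi_G(v))$. Call a mechanism *unate* if it is nondecreasing or nonincreasing in each input.

**Theorem 3.** *If $P$ is a $d$-polytree on $n$ bits with unknown skeleton, then $2^{d/2}\,\mathrm{poly}(n,1/\varepsilon,1/\delta)$ samples suffice to find a $d$-polytree $G$ with $d_{\rm KL}(P\|P_G)\le\varepsilon$, with probability $1-\delta$. Conversely, $\Omega(2^{d/2})$ samples are necessary for $n=2d$, $\varepsilon=1/4$ and $\delta=1/3$, even given the skeleton. If all mechanisms are unate, then $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ time and samples suffice, whatever the value of $d$.*

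By contrast, learning one random Boolean table takes $\Omega(2^d)$ samples.

### 1.1 Overview of algorithm

Conditioning on a node $v$ breaks a polytree into independent *blocks*. Phase 1 finds these approximately. Suppose $B$ lies within one block and the tester reports that $B$ depends on the other variables given $v$. We want to find another member of that block.

The natural attempt is to reveal the other variables one at a time and see when the answer changes. This is unsound, because a black-box tester may react to a variable from an unrelated block. We therefore pad the data with a random number of partly revealed *decoy* samples and shuffle the columns. Revealing an unrelated variable is then indistinguishable from a slight change in the numbers of decoys. Only a member of the right block can noticeably affect the tester.

Phase 2 cuts the variables along these partitions into *atoms*, which overlap in a tree pattern. Without faithfulness, an atom need not be a true family: a near-copy may stand in for a node, and weak parents may be lost. We keep using the partition of a node after it has been cut off, through the node that stands in for it. This forces each atom to be either independent or a single true family seen through noisy channels.

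Phase 3 chooses the child in each atom by maximum-weight matching. The difficulty is to prove that a good choice with distinct children exists. We show that all conflicts come from near-copies and can be resolved by reversing them.

### 1.2 Overview of information-theoretic lower bound

Take two adjacent nodes, each with $d-1$ leaves, and let their XOR be a random function of one of the two sets of leaves. No $d$-polytree suits both possibilities. Until some assignment to the leaves repeats, the samples look uniform.

### 1.3 Other related work

Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) learn strongly connected junction trees of bounded width by assembling approximate conditional independences. We follow that general plan, and Lemma 7 is a version of Chechetka and Guestrin's bound on the mutual information of large sets. Their running times are exponential in the width. Bhattacharyya et al. (2024) treat the agnostic setting with a known chordal skeleton and bounded in-degree.

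Gao and Aragam (2021) allow unbounded in-degree, with sample bounds that depend on information gaps in $P$. Gao, Wang and Aragam (2025) reduce exact recovery of polytrees to independence tests on triples, assuming strong tree-faithfulness. That assumption excludes parities of uniform bits, weak edges and near-copies. Without realizability, finding the best polytree is NP-hard (Dasgupta, 1999); see Harviainen, Sommer and Sorge (2026) for recent algorithms.

The idea that testing can replace estimation when orienting a polytree is from Choo et al. Our decoys are inspired by knockoffs (Candès et al., 2018) and by "hiding among clones" (Feldman, McMillan and Talwar, 2021). Kothari and Livni (2018) relate agnostic learning to refutation. The reweighted collision statistic behind Theorem 3 follows standard ideas in distribution testing (Diakonikolas and Kane, 2016).

### 1.4 Outline of paper

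Section 2 fixes notation. Sections 3, 4 and 5 prove Theorem 1, Corollary 2 and Theorem 3, respectively. Section 6 lists open questions. The lemmas are proved in Appendix A.

## 2 Preliminaries and tools from previous work

### 2.1 Preliminary notions and notation

Let $V$ be the set of $n\ge2$ variables and $G^*$ the true polytree. We identify a vertex with its random bit. Entropies are in bits, and $c_0>0$ is a sufficiently small absolute constant. Put $\mathrm{TC}(S)=\sum_{v\in S}H(v)-H(S)$. The Chow–Liu decomposition is
$$d_{\rm KL}(P\|P_G)=\mathrm{TC}(V)-\sum_vI(v;\pi_G(v)).\tag{1}$$
For distributions on at most $n$ bits, Pinsker's and Fano's inequalities give
$$d_{\rm TV}(p,q)\le\sqrt{d_{\rm KL}(p\|q)},\qquad |H(p)-H(q)|\le3n\sqrt{d_{\rm TV}(p,q)}.\tag{2}$$

Every function of a bit is affine. So if $\phi$ and $\psi$ are independent given a bit $y$, then
$$\mathrm{Cov}(\phi,\psi)=\mathrm{Cov}(\phi,y)\,\mathrm{Cov}(y,\psi)/\mathrm{Var}(y),\tag{3}$$
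where $0/0=0$. In particular, correlations $\rho$ multiply along Markov chains of bits. For bits $x,y$, define
$$\lambda(x,y)=1-\rho(x,y)^2,\qquad \Delta(x,y)=\min\{\Pr[x\ne y],\Pr[x=y]\}.$$
Then $\Delta$ obeys the triangle inequality, and
$$\lambda(x,y)<1/2\implies\Delta(x,y)\le\lambda(x,y)/2.\tag{4}$$
Indeed, the best predictor of $y$ from $x$ has error at most $2\mathbb E\,\mathrm{Var}(y\mid x)=2\lambda\mathrm{Var}(y)$. This beats both constants, so the predictor is $x$ or $1-x$.

Finally, with $\phi$ ranging over $[0,1]$-valued functions of $S$, let
$$\mathrm{dep}(S,y)=\max_\phi\mathrm{Cov}(\phi,y)=\tfrac12d_{\rm TV}(P_{S,y},P_S\times P_y).$$

### 2.2 Probability distribution definitions

A class $\mathcal F$ of functions $\{0,1\}^k\to[0,1]$, $k\ge0$, is *closed* if it contains the constants and is preserved by permuting, fixing or negating inputs, by adding dummy inputs, and by $f\mapsto1-f$.

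**Definition 4 (Learner).** A learner receives $\alpha$ and samples $(U,Y)$, where $U$ has an unknown product distribution and $Y\sim\mathrm{Bern}(f(U))$ for some $f\in\mathcal F$. With probability at least $2/3$, it returns a $[0,1]$-valued $g$ with $\mathbb E|f(U)-g(U)|\le\alpha$. Its cost includes the time to evaluate $g$.

**Definition 5 (Observed family and split).** An *observed family* is the law $\mu$ of $(U,Y,Z)$, where $(U,Y)$ is as above and the bit $Z$ is a randomized function of just one of $U_1,\dots,U_k,Y$. A *split* $\sigma$ of $\mu$ partitions these $k+1$ variables into sets $B,C$ and makes them independent given $Z$. That is, $\sigma=\mu(Z)\,\mu(B\mid Z)\,\mu(C\mid Z)$.

**Definition 6 (Tester).** A tester receives $\gamma$ and samples from distributions $D_0,D_1$ on $\{0,1\}^N$.

* If $D_0=D_1$, it rejects with probability at most $1/3$.
* It rejects with probability at least $2/3$ if, on some list of coordinates, $D_0$ is an observed family $\mu$ and $D_1$ is a split $\sigma$ of $\mu$ with $d_{\rm TV}(\mu,\sigma)\ge\gamma$.

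On all other inputs, the learner and the tester may behave arbitrarily within their resource bounds.

### 2.3 Graphical notions

The *family* with *child* $v$ is $\{v\}\cup\pi(v)$. The *factor forest* $\mathcal T$ is the bipartite graph joining each family to its members. It is acyclic because $G^*$ is a polytree. The factorization of $P$ gives two facts.

* The *blocks at $v$* are the sets of variables in the components of $\mathcal T-v$. They are mutually independent given $v$.
* For a family $F$, the *branch* of a member is its component in $\mathcal T-F$. The branches of the parents are mutually independent. The child is drawn from its mechanism, and its branch depends on everything else only through the child.

## 3 Recovering a good polytree given a learner and a tester

### 3.1 Algorithm

Let $m_L\ge1$ bound the learner's sample size on at most $n$ inputs at accuracy $\alpha=(c_0\varepsilon/n)^2$. Set
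$$\tau=\Big(\frac{c_0\varepsilon}{n^2}\Big)^2,\quad\zeta=\min\Big\{\frac\tau8,\frac1{18m_L}\Big\},\quad\xi=\zeta\tau,\quad\eta=\frac{\xi^2}n,\quad\gamma=\Big(\frac\eta{3n^2}\Big)^2.$$

**Subroutine Grow$(v,B)$.** Let $C=V\setminus(B\cup\{v\})=\{y_1,\dots,y_q\}$ and $Q=P(v)P(B\mid v)P(C\mid v)$. For $0\le t\le q$, *experiment $t$* is as follows.

1. Draw $R_0,\dots,R_q$ independently and uniformly from $\{1,\dots,100n\}$.
2. Define a row of $D_0$ by drawing $X\sim P$ and listing $X_v$ twice, then $X_B$ and $X_{y_1},\dots,X_{y_t}$. For each $s$, append $R_s$ *decoys of type $s$*. Each consists of coordinates $y_1,\dots,y_s$ of a fresh sample from $P(\cdot\mid X_v)$.
3. Define $D_1$ in the same way, with $X\sim Q$.
4. Apply one uniformly random permutation of the columns to both distributions, and run the tester with distance $\gamma$.

Estimate the rejection probability $p_t$ of every experiment to within $1/(20n)$. If some $t$ has $\hat p_t-\hat p_{t-1}>1/(5n)$, return $y_t$. Otherwise return "none".

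**Phase 1: Find blocks.** For each $v$, let $\mathcal P_v$ initially be the partition of $V\setminus\{v\}$ into singletons. Run Grow on each part. Whenever Grow$(v,B)$ returns $y$, merge $B$ with the part containing $y$. Stop when every current part has returned "none".

**Phase 2: Cut into atoms.** A *piece* is a set $W\subseteq V$ with a map $r:V\to W$ that is the identity on $W$. The *cell* of $a\in W$ is $V_a=r^{-1}(a)$. Start from the piece $V$.

A *cut* of a piece is given by any $w\in V$ and $B\in\mathcal P_w$ such that, for $a=r(w)$, the sets
$$W_1=(W\setminus\{a\})\cap B\quad\text{and}\quad W_2=(W\setminus\{a\})\setminus B$$
are both nonempty. It replaces the piece by $W_1\cup\{a\}$ and $W_2\cup\{a\}$. In each new piece, the cells of the removed vertices are merged into the cell of $a$. Cut for as long as possible. The final pieces are the *atoms*.

**Phase 3: Choose children.** For each atom $A$ and $x\in A$, collect candidate mechanisms for $x$ given $A\setminus\{x\}$. These are the outputs of $O(\log(n/\delta))$ runs of the learner, together with the functions $y$ and $1-y$ for $y\in A\setminus\{x\}$. The candidate for $x$ without parents is its empirical mean, computed to within $\alpha$.

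Clip all candidates to $[\sqrt\alpha,1-\sqrt\alpha]$, and estimate their expected log losses to within $\sqrt\alpha$ on fresh samples. Give $(A,x)$ weight equal to the estimated loss that its best candidate saves over the parentless one. Find a maximum-weight matching between atoms and variables. A variable $x$ matched to $A$ receives parents $A\setminus\{x\}$ and that candidate. Unmatched variables receive no parents. Output the resulting $\hat P$.

### 3.2 Analysis

We assume that all estimates have the stated accuracy. The first lemma traces any dependence to a single family, where the tester must notice it.

**Lemma 7.** *If $B,C$ partition $V\setminus\{v\}$, then $I(B;C\mid v)\le\sum_FI(F\cap B;F\cap C\mid v)$, where the sum is over all families.*

**Lemma 8.** *After Phase 1, every $B\in\mathcal P_v$ lies within one block at $v$, and $I(B;V\setminus B\mid v)\le\eta$.*

For a piece $W$, let $P^W=P(W)\prod_{a\in W}P(V_a\mid a)$. The next lemma says that the errors of successive cuts only add up.

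**Lemma 9.** *The atoms have the following properties.*

1. *The incidence graph of atoms and variables is a tree, and there are fewer than $n$ atoms.*
2. *$\mathrm{TC}(V)-\sum_A\mathrm{TC}(A)\le n^2\eta$, and $d_{\rm TV}(P,P^A)\le\xi$ for every atom $A$.*
3. *For distinct atoms $A,A'$, some cell of $A$ contains $A'$, some cell of $A'$ contains $A$, and these two cells cover $V$.*

The following description of an atom is exact.

**Lemma 10.** *For every atom $A$, either $A$ is a pair of independent variables, or there are a family $F$ and an injection $a\mapsto a^*$ from $A$ to $F$ such that $a$ lies in the branch of $a^*$ and $r(a^*)=a$.*

Call $A$ *weak* if $P_A$ is within $2\tau$ in total variation of the product of its marginals, and *strong* otherwise. If every $a^*$ is a parent in $F$, then the members of $A$ are independent. So a strong atom has a *head* $h$ for which $c=h^*$ is the child of $F$. The members of $A^-=A\setminus\{h\}$ are independent, and therefore
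$$\mathrm{TC}(A)=I(h;A^-),\qquad\mathrm{Var}(h)\ge\mathrm{dep}(A^-,h)>\tau.$$

Call $x,y$ *twins* if $\lambda(x,y)\le6\zeta$. For a strong atom, write $\pi^{\rm in}=\pi(c)\cap V_h$ and $\pi^{\rm out}=\pi(c)\setminus V_h$.

**Lemma 11.** *Every strong atom satisfies the following.*

1. *$\lambda(c,h)\le\zeta$.*
2. *$\mathrm{dep}(\pi^{\rm out},h)>\tau$ and $\mathrm{dep}(\pi^{\rm in},h)\le\zeta/4$.*
3. *If $c$ has a twin parent $p$, then some $a\in A^-$ is a twin of $p$ and has $\Delta(a,h)\le5\zeta$.*
4. *If some $y\notin V_h$ has $\lambda(y,c)\le\zeta$ and $\mathrm{Var}(y)>\tau$, then $c$ has a twin parent.*
5. *Some $f\in\mathcal F$ has $\mathbb E\,|f(A^-)-P(h=1\mid A^-)|\le3\zeta$.*

Item 5 lets us use a realizable learner. Items 1–4 show that the atoms can be given distinct children.

**Lemma 12.** *There is an injection $A\mapsto x_A\in A$ on the strong atoms such that $x_A$ is either the head $h$ of $A$ or a vertex with $\Delta(x_A,h)\le5\zeta$.*

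**Proof of Theorem 1.** Each matched atom is replaced by a star, so the output is a polytree by Lemma 9(1). Lemma 10 gives the bound on its in-degree.

We first bound the effect of clipping. Suppose $\mathbb E|q-g|\le2\alpha$, and let $\bar g$ be $g$ after clipping. Then $(q-\bar g)^2\le2|q-g|+2\alpha$, so
$$\mathbb E\,d_{\rm KL}(\mathrm{Bern}(q)\|\mathrm{Bern}(\bar g))\le\mathbb E\frac{2(q-\bar g)^2}{\bar g(1-\bar g)}=O(\sqrt\alpha).\tag{5}$$
In particular, the parentless candidate for $x$ has loss $H(x)+O(\sqrt\alpha)$.

We claim that, for each strong atom, some candidate for $(A,x_A)$ has loss at most $H(x_A)-\mathrm{TC}(A)+O(\sqrt\alpha)$.

* Suppose $x_A=h$. By Lemma 11(5), the learner's entire input is within $3\zeta m_L\le1/6$ in total variation of a valid one. So each run returns, with probability at least $1/2$, a function within $\alpha+3\zeta\le2\alpha$ of $P(h=1\mid A^-)$. Now apply (5).
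* Otherwise, (5) with $q=x_A$ shows that $h$ or $1-h$ has loss $O(\sqrt\alpha)$. Also $\mathrm{TC}(A)\le H(h)\le H(x_A)+O(\sqrt\zeta)$.

Weak atoms have $\mathrm{TC}(A)=O(n\sqrt\tau)$ by (2). The divergence $d_{\rm KL}(P\|\hat P)$ is the total loss minus $H(V)$. Comparing the chosen matching with that of Lemma 12 gives
$$d_{\rm KL}(P\|\hat P)\le\mathrm{TC}(V)-\sum_{A\text{ strong}}\mathrm{TC}(A)+O(n\sqrt\alpha)\le n^2\eta+O(n^2\sqrt\tau+n\sqrt\alpha)\le\varepsilon.$$

There are $O(n^2)$ calls to Grow. Each runs the tester $O(n^3\log(n/\delta))$ times on $O(n^3)$ columns. Hoeffding's inequality and a union bound make all estimates accurate, and some run of the learner successful for every strong atom, with probability $1-\delta/2$.

We sample $P(\cdot\mid X_v)$, and hence $Q$, by rejection. Since $X_v$ is itself distributed according to $P$, this takes at most two draws in expectation. Aborting at $2/\delta$ times the resulting bound on the expected number of draws adds at most $\delta/2$ to the failure probability. ∎

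## 4 Tester assumption

Two lemmas identify statistics that a split must change. In both, $\mu$ is an observed family with mechanism $f$ on at most $N$ coordinates, and $\sigma$ is a split with $d_{\rm TV}(\mu,\sigma)\ge\gamma$.

**Lemma 13.** *If $f$ is unate, then some coordinates $u,u'$ satisfy $|\mathbb E_\mu[uu']-\mathbb E_\sigma[uu']|=\Omega(\gamma^3/N^3)$. Hence comparing second moments is a polynomial-time tester for the class of all unate mechanisms.*

**Lemma 14.** *Let $f$ be arbitrary, $\Lambda=Yf(U)+(1-Y)(1-f(U))$ and $\kappa=c_0\gamma^3$. Some $\theta$ satisfies $|\mu(\Lambda\ge\theta)-\sigma(\Lambda\ge\theta)|\ge\kappa$. Hence there are a bit $y$ and a level set $g$ of $f$ or $1-f$ with $|(\mathbb E_\mu-\mathbb E_\sigma)[\mathbf 1_{Y=y}\,g(U)]|\ge\kappa/2$.*

**Proof of Corollary 2.** We supply a tester and a learner in each case. For a finite union of classes, run all the testers after amplification, and select among the learners' outputs by squared loss on fresh samples.

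*Item 1.* We allow negated inputs and outputs, so that the class is closed. All these mechanisms except parities are unate, and Lemma 13 applies to them.

For a parity, Lemma 14 says that $\sigma$ violates the equation $Y=f(U)$ with probability at least $\kappa$. Compute the affine span over $\mathbb F_2$ of $m=O(N/\kappa)$ samples from $D_0$. Reject if one of $\lceil2/\kappa\rceil$ samples from $D_1$ falls outside it. When $D_0=D_1$, exchangeability shows that each does so with probability at most $(N+1)/(m+1)$.

Parities are learned by Gaussian elimination and thresholds by linear programming. GLMtron (Kakade et al., 2011) learns $u(\langle w,x\rangle)$ in mean square, for any known nondecreasing 1-Lipschitz $u:\mathbb R\to[0,1]$, in time polynomial in $N$, $\|w\|$ and $1/\alpha$. This covers sigmoids, and it covers noisy-ORs with $u(t)=1-e^{-\max(t,0)}$. Large biases and large noisy-OR weights can be truncated at a polynomial value in the analysis, which changes the distribution by an exponentially small amount.

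*Item 2.* An agnostic learner returns a classifier whose accuracy is within any prescribed $\beta$ of the best in the class, under any distribution of labelled examples.

To test, try every coordinate $j$ and all bits $y,s$. Draw a fair bit $i$ and $x\sim D_i$. Label $x$ by $i\oplus s$ if $x_j=y$, and by a fair coin otherwise. If $D_0=D_1$, every classifier has accuracy $1/2$. In the other case, Lemma 14 gives $j,y,s$ for which a level set has accuracy at least $1/2+\kappa/4$. Run the agnostic learner with $\beta=\kappa/8$ and validate its output.

To learn, use Frank–Wolfe boosting. Given the current $g$, round $Y-g(U)$ to a random sign with the same mean. Since $f$ is an average of its level sets, the agnostic learner returns a Boolean $g'$ with $\langle f-g,g'\rangle\ge\langle f-g,f\rangle-\beta$. The update $g\gets g+\beta(g'-g)$ takes $e=\|f-g\|_2^2$ to at most $(1-2\beta)e+3\beta^2$. With $\beta=\alpha^2/2$, polynomially many steps give $e\le\alpha^2$.

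*Item 3.* Linial, Mansour and Nisan (1993) show that a circuit of size $s$ and depth $D$ has Fourier weight at most $2s\cdot2^{-\ell^{1/D}/20}$ above degree $\ell$.

Let $\nu$ be any product distribution. Round its biases towards $1/2$, to multiples of $2^{-b}$ with $b=\lceil\log4N\rceil$. The result $\nu'$ satisfies $\nu\le2\nu'$, and each of its bits is a small DNF in $b$ fair bits. Apply the theorem to the composed circuit, truncate its Fourier expansion, and take conditional expectations given the original bits. This approximates every level set, to within $\beta$ in $L^2(\nu)$, by a sum of $K$ functions bounded by 1, each depending on at most $\ell$ bits. Here $\ell$ and $\log K$ are $\mathrm{polylog}(sN/\beta)$. Averaging over level sets approximates $f$ too, so norm-constrained least squares in degree $\ell$ is a learner.

For the tester, Lemma 14 gives $y,z$ such that $\mathbf 1_{Y=y,Z=z}\,g(U)$ distinguishes $\mu$ from $\sigma$ by at least $\kappa/4$. Then $\Pr[Z=z]\ge\kappa/4$. On this event, both $\mu$ and $\sigma$ give each value of $U$ at most $4/\kappa$ times its probability under the product law of $U$. Taking $\beta=\kappa^2/64$, some marginals of $\mu$ and $\sigma$ on $\ell+2$ coordinates differ by $\Omega(\kappa/K)$. Compare all marginals of that size. ∎

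## 5 Lower bound and matching upper bound

**Proof of Theorem 3.** *Lower bound.* The skeleton has an edge $u-v$, leaves $a_1,\dots,a_{d-1}$ at $u$, and leaves $b_1,\dots,b_{d-1}$ at $v$. Choose a uniformly random Boolean function $g$. Let $P_1$ be uniform subject to $u\oplus v=g(b)$, and let $P_2$ be uniform subject to $u\oplus v=g(a)$. Both are $d$-polytrees on this skeleton.

With probability $1-o(1)$ as $d$ grows, flipping any given input changes $g$ on at least a third of its domain. Fix such a $g$. Under $P_1$ we have $\mathrm{TC}(V)=1$, and every set that omits $u$ or $v$ is uniform. A polytree $G$ has at most one family containing both $u$ and $v$. If that family omits some $b_i$, its total correlation is at most $2/3$.

By (1), error at most $1/4$ under $P_1$ therefore requires a family containing $u$, $v$ and every $b_i$. Under $P_2$ it requires one containing $u$, $v$ and every $a_i$. No $d$-polytree has both.

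With at most $2^{d/2}/10$ samples, an input to $g$ repeats with probability at most $1/100$. Averaged over $g$, the sample is then within $1/100$ of uniform in both cases. On uniform samples, a successful algorithm would give two disjoint events probability at least $2/3-1/100-o(1)$ each, which is impossible.

*Upper bounds.* We use the following lemma.

**Lemma 15.** *Mechanisms with at most $d$ inputs have a tester that uses $2^{d/2}\mathrm{poly}(N/\gamma)$ samples. For a subset $S$ of an atom, let $t(S)$ be the total variation distance from $P_S$ to the product of its marginals. Then $2^{d/2}\mathrm{poly}(n/\theta)$ samples distinguish $t(S)\le\theta/(16n)$ from $t(S)>\sqrt\theta$ with probability $2/3$. For unate mechanisms, $\mathrm{poly}(n/\theta)$ time suffices.*

Set $\theta=(c_0\varepsilon/n^2)^4$, $\tau=c_0\theta/n^2$ and $\zeta=\tau/8$, and define $\xi,\eta,\gamma$ as before. Lemmas 8–12 remain valid, since they use only $\tau\le1/10$ and $\zeta\le\tau/8$.

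Run Phases 1 and 2 with the tester of Lemma 15 or Lemma 13. Apply the amplified second test of Lemma 15 to every set $A$ and $A\setminus\{x\}$, and call the accepted sets *free*. Find a matching that covers all non-free atoms, using only pairs $(A,x)$ with $A\setminus\{x\}$ free. Orient each matched atom towards its variable.

Such a matching exists. Weak atoms are free. For a strong atom, $A\setminus\{x_A\}$ is within $5\zeta$ of a product distribution: if $x_A\ne h$, replace $h$ by $x_A$ or its negation. It is then within $5(n+1)\zeta$ of the product of its own marginals, and so is free. Lemma 12 now gives the matching.

Finally, $\mathrm{TC}(A)=I(x;A\setminus\{x\})+\mathrm{TC}(A\setminus\{x\})$, and free sets have total correlation at most $3n\theta^{1/4}$. By (1) and Lemma 9, the error is at most $n^2\eta+3n^2\theta^{1/4}\le\varepsilon$. ∎

## 6 Conclusion and discussion

For binary polytrees, neither the skeleton nor a degree bound is needed once a single node can be learned and tested. Three questions remain.

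* We have not shown that the tester is necessary. Does a learner alone suffice?
* Lemmas 7–10 do not depend on the variables being binary, but Lemmas 11 and 12 do. Does Theorem 1 hold over larger alphabets?
* Our polynomials are large. For constant $d$ and known skeleton, Choo et al. use far fewer samples. Can the reduction be made nearly sample-optimal?

## References

* A. Bhattacharyya, S. Gayen, P. G. John, S. Sen, N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.
* A. Bhattacharyya, S. Gayen, E. Price, V. Tan, N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow and Liu. *SIAM J. Comput.*, 2023.
* E. Candès, Y. Fan, L. Janson, J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B*, 2018.
* A. Chechetka, C. Guestrin. Efficient principled learning of thin junction trees. *NIPS*, 2007.
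* D. Choo, J. Q. Yang, A. Bhattacharyya, C. Canonne. Learning bounded-degree polytrees with known skeleton. *ALT*, 2024.
* S. Dasgupta. Learning polytrees. *UAI*, 1999.
* C. Daskalakis, Q. Pan. Sample-optimal and efficient learning of tree Ising models. *STOC*, 2021.
* I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
* V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. *FOCS*, 2021.
* M. Gao, B. Aragam. Efficient Bayesian network structure learning via local Markov boundary search. *NeurIPS*, 2021.
* M. Gao, Y. Wang, B. Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689, 2025.
* J. Harviainen, F. Sommer, M. Sorge. Exact and approximate algorithms for polytree learning. arXiv:2605.03622, 2026.
* S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*, 2011.
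* P. Kothari, R. Livni. Improper learning by refuting. *ITCS*, 2018.
* N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. *JACM*, 1993.
* M. Narasimhan, J. Bilmes. PAC-learning bounded tree-width graphical models. *UAI*, 2004.

## A Deferred proofs

### A.1 Algorithm analysis

**Proof of Lemma 7.** Root each tree of $\mathcal T$ at a variable, using $v$ in its own tree. Let $g_F$ be the member of $F$ nearest the root. For $S\subseteq V\setminus\{v\}$, the chain rule in top-down order gives
$$H(S\mid v)\le\sum_{\text{roots }x\in S}H(x\mid v)+\sum_F\big[H(F\cap S\mid v)-H(\{g_F\}\cap S\mid v)\big].$$
For $S=V\setminus\{v\}$, the Markov property makes this an equality. Add the inequalities for $B$ and $C$, and subtract the equality. The terms for the roots and the $g_F$ cancel. ∎

**Proof of Lemma 8.** By induction, it suffices to analyze Grow$(v,B)$ when $B$ lies in one block $T$ at $v$.

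*A returned vertex lies in $T$.* Let $O=V\setminus(T\cup\{v\})$ and suppose $y_t\in O$. Under both $P$ and $Q$, given $v$, the set $O$ is independent of $T$ and has law $P(O\mid v)$. The same holds for every decoy. So exchanging the underlying $O$-parts of $X$ and of one decoy preserves their joint law.

In experiment $t$, make this exchange with a decoy of type $t-1$. Types $t-1$ and $t$ reveal the same variables of $T$. Hence, up to one relabelling of the columns, the pair $(D_0,D_1)$ equals the pair from experiment $t-1$ with counts $(R_{t-1}-1,R_t+1)$ in place of $(R_{t-1},R_t)$.

The random permutation absorbs the relabelling. The shift changes the law of the counts by at most $2/(100n)$. Thus $|p_t-p_{t-1}|\le1/(50n)$, and $\hat p_t-\hat p_{t-1}\le1/(50n)+1/(10n)<1/(5n)$.

*If $I(B;C\mid v)>\eta$, then a vertex is returned.* By Lemma 7, some family has
$$H_Q(F\cup\{v\})-H_P(F\cup\{v\})=I(F\cap B;F\cap C\mid v)>\eta/n.$$
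By (2), $P$ and $Q$ differ by at least $\gamma$ on $F\cup\{v\}$. Now $v$ depends on $F$ through at most one member. So, with the second copy of $v$ as $Z$, these marginals are an observed family and a split of it. Therefore $p_q\ge2/3$.

In experiment 0 we have $D_0=D_1$, so $p_0\le1/3$. Some increment is at least $1/(3n)$, and its estimate exceeds $1/(5n)$. ∎

**Proof of Lemma 9.** A cut replaces a set by two sets that share exactly one vertex. This keeps the incidence graph a tree and preserves $\sum_W(|W|-1)=n-1$, which proves item 1. For item 3, consider the cut that separated the ancestors of $A$ and $A'$. The two cells of its cut vertex have the required properties, and cells only merge afterwards.

For item 2, define
$$J(W)=d_{\rm KL}(P\|P^W)=H(W)+\sum_{b\in W}H(V_b\mid b)-H(V).$$
Since $H(V)\le H(W)+\sum_bH(V_b\mid W)$, we have $I(V_b;W\mid b)\le J(W)$ for every $b$.

Consider a cut. Either $a=w$, or $a$ lies in $B$, or it lies in the complement of $B\cup\{w\}$. In every case, Lemma 8 and the chain rule give $I(W_1;W_2\mid a,w)\le\eta$.

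In the piece $W_2\cup\{a\}$, the new cell of $a$ has conditional entropy given $a$ at most
$$H(V_a\mid a)+H(W_1\mid V_a)+\sum_{b\in W_1}H(V_b\mid b).$$
As $a,w\in V_a$, it follows that
$$J(W_2\cup\{a\})-J(W)\le H(W_1\mid V_a)-H(W_1\mid W_2,a)\le I(W_1;W_2\mid a,w)\le\eta.$$
The other piece is symmetric. Initially $J=0$, so $J\le(n-2)\eta$ throughout. Pinsker's inequality gives the bound $\xi$.

Finally, a cut decreases the sum of $\mathrm{TC}$ over the pieces by exactly $I(W_1;W_2\mid a)$, and
$$I(W_1;W_2\mid a)\le I(W_1;W_2\mid a,w)+I(W_1;w\mid a)\le\eta+J(W)\le n\eta.$$
There are fewer than $n$ cuts. ∎

**Proof of Lemma 10.** Since $A$ has no cut, Lemma 8 implies that, for every $w\in V$, the set $A\setminus\{r(w)\}$ lies in one component of $\mathcal T-w$.

Suppose $|A|\ge3$. Then $A$ lies in one tree of $\mathcal T$. Let $\mathcal S$ be the minimal subtree containing it. Every $a\in A$ is a leaf of $\mathcal S$. Every other variable $w$ of $\mathcal S$ has degree two in $\mathcal S$ and separates exactly $\{r(w)\}$ from the rest of $A$.

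So every node of degree at least three is a family, and there is at least one such node. There cannot be two, since a variable between them would have at least two members of $A$ on each side. Let $F$ be the unique one, and let $a^*$ be its neighbor on the path to $a$. Either $a^*=a$, or $a^*$ separates $a$ from at least two other members. In both cases $r(a^*)=a$.

Now let $A=\{a,b\}$. If $a$ and $b$ lie in different trees, they are independent. Otherwise, walk from $a$ to $b$ in $\mathcal T$. Let $b^*$ be the first variable mapped to $b$ by $r$, let $a^*$ be the preceding variable, and let $F$ be the family between them. ∎

**Proof of Lemma 11.** The distributions $P$ and $P^A$ agree on $A$ and on every cell. By (3) and Lemma 9(2), for $[0,1]$-valued functions $\phi$ of $A$ and $\psi$ of $V_a$,
$$\big|\mathrm{Cov}(\phi,\psi)-\mathrm{Cov}(\phi,a)\,\mathrm{Cov}(a,\psi)/\mathrm{Var}(a)\big|\le\xi.\tag{6}$$
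Fix a function $\phi_0$ of $A^-$ with $\mathrm{Cov}(\phi_0,h)>\tau$.

*Item 1.* The Markov chain $A^-\to c\to h$ gives $\mathrm{Cov}(\phi_0,h)=\mathrm{Cov}(\phi_0,c)\mathrm{Cov}(c,h)/\mathrm{Var}(c)$. In particular, $|\mathrm{Cov}(\phi_0,c)|>\tau$. Since $c\in V_h$, we may substitute this into (6) with $\psi=c$. We obtain $|\mathrm{Cov}(\phi_0,c)|\,\lambda(c,h)\le\xi$.

*Item 2.* The set $\pi^{\rm out}$ contains $a^*$ for every $a\in A^-$. So $A^-\to\pi^{\rm out}\to h$ is a Markov chain, which gives the first bound. Also, $\pi^{\rm in}$ is independent of $A^-$. For any function $\psi$ of $\pi^{\rm in}$, (6) then gives $|\mathrm{Cov}(h,\psi)|\le\xi\mathrm{Var}(h)/\tau\le\zeta/4$.

*Item 3.* Along the chain $p\to c\to h$ we have $\lambda(p,h)\le7\zeta$. So $\Delta(p,h)\le4\zeta$ by (4), and $|\mathrm{Cov}(p,h)|\ge\mathrm{Var}(h)-4\zeta>\tau/2$. By item 2, $p\notin V_h$, so $a=r(p)\in A^-$.

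Apply (6) with $\phi=h$ and $\psi=p$. If $p\ne a^*$, then $\mathrm{Cov}(a,p)=0$, which gives the contradiction $\tau/2<\xi$. So $p=a^*$, and the chain $a\to p\to h$ turns (6) into $|\mathrm{Cov}(p,h)|\,\lambda(a,p)\le\xi$. Hence $\lambda(a,p)\le2\zeta$ and $\Delta(a,h)\le\zeta+4\zeta$.

*Item 4.* Correlations are cosines of angles, so $\lambda(h,c)\le\zeta$ and $\lambda(y,c)\le\zeta$ imply $|\rho(h,y)|\ge1-2\zeta$. Let $a=r(y)\in A^-$. Apply (6) with $\phi=h$ and $\psi=y$, and divide by $\sqrt{\mathrm{Var}(h)\mathrm{Var}(y)}>\tau$. This gives $|\rho(h,y)-\rho(h,a)\rho(a,y)|\le\zeta$, so $|\rho(h,a)|\ge1-3\zeta$.

The chain $a\to a^*\to c\to h$ now gives $|\rho(a^*,c)|\ge1-3\zeta$. Thus $a^*$ is a twin parent of $c$.

*Item 5.* Write $\pi=\pi(c)$ and $q=P(h=1\mid A^-)$. Under $P^A$, the law of $(A^-,\pi,h)$ has the form
$$P(A^-)\,P(h\mid A^-)\,P^A(\pi^{\rm out}\mid A^-)\,P(\pi^{\rm in}\mid h).$$
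Replace the last factor by $P(\pi^{\rm in})$. By item 2, this costs at most $\zeta/2$ in total variation. In the resulting law $\tilde P$, the conditional mean of $h$ given $(A^-,\pi)$ is $q$.

By item 1, we may assume $\Pr[h\ne c]\le\zeta/2$; otherwise use $1-c$ and $1-f_c$. Then $\tilde P$ is within $\xi+\zeta\le3\zeta/2$ of the true law of $(A^-,\pi,c)$. When two joint laws are at distance $t$, their conditional laws are at average distance at most $2t$. Hence $\mathbb E|f_c(\pi)-q(A^-)|\le3\zeta$.

Given $A^-$, the parents are independent. Each $a^*$ depends only on $a$, and the other parents do not depend on $A^-$. So we can realize $\pi$ as $\omega(A^-)$ for an independent random map $\omega$, which sets each $a^*$ to one of $0,1,a,1-a$ and each other parent to a constant. For some fixed $\omega$, the function $f=f_c\circ\omega$ has error at most $3\zeta$. It lies in $\mathcal F$ by closure. ∎

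**Proof of Lemma 12.** Keep the edges of $G^*$ whose ends are twins, and call the components *clusters*. Any two twins are correlated, so they are joined by a collider-free path. Correlations multiply along that path, so the twins lie in one cluster.

The parents of a vertex $x$ are independent, so $\sum_{p\in\pi(x)}\rho(p,x)^2\le1$. Thus $x$ has at most one twin parent. It follows that every cluster has exactly one vertex without a twin parent.

Call a strong atom *rigid* if its vertex $c$ has no twin parent. We claim that distinct rigid atoms $A,A'$ have their heads $h,h'$ in different clusters. Otherwise, by Lemma 11(1), they have the same $c$. By Lemma 11(4), $h'$ lies in the cell of $h$ in $A$, and $h$ lies in the cell of $h'$ in $A'$. These are therefore the two cells of Lemma 9(3), and they cover $V$. So $\pi^{\rm out}(A)\subseteq\pi^{\rm in}(A')$. Since $\Delta(h,h')\le\zeta$, Lemma 11(2) gives the contradiction
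$$\tau<\mathrm{dep}(\pi^{\rm out}(A),h)\le\mathrm{dep}(\pi^{\rm in}(A'),h')+\zeta\le5\zeta/4.$$

Assign each rigid atom its head. For each other strong atom, Lemma 11(3) gives a pair $\{a,h\}$ inside one cluster with $\Delta(a,h)\le5\zeta$. By Lemma 9(1), these pairs form a forest. Each tree of this forest lies in one cluster, and so contains at most one head of a rigid atom. Root the tree there, or anywhere if there is none. Assign to each pair its end farther from the root. ∎

### A.2 Tester assumption

**Proof of Lemma 13.** Let $\beta_i=\mathrm{Cov}(U_i,Y)$. Since $f$ is unate, resampling $U_i$ changes $f(U)$ by $2|\beta_i|$ in expected absolute value. Therefore:

(7) Replacing the inputs in a set $S$ by an independent copy changes the law of $(U,Y)$ by at most $2\sum_{i\in S}|\beta_i|$ in total variation.

Say $Y\in B$. Let $s^3$ be the maximum, over $u\in B$ and $u'\in C$, of
$$|\mathbb E_\mu[uu']-\mathbb E_\sigma[uu']|=|\mathbb E\,\mathrm{Cov}(u,u'\mid Z)|.$$
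We may assume $s\le1/2$, and we show that $\gamma=O(Ns)$.

Suppose $Z$ observes an input. Given $Z$, the inputs remain independent and the mechanism is unchanged. The covariance of $U_i$ and $Y$ given $Z$ cannot change sign with $Z$. Applying (7) conditionally, with $S=C$, gives $\gamma\le2Ns^3$.

Suppose $Z$ observes $Y$, and put $\lambda=\lambda(Y,Z)$. By (3), for $i\ne j$,
$$\mathbb E\,\mathrm{Cov}(U_i,Y\mid Z)=\beta_i\lambda,\qquad\mathbb E\,\mathrm{Cov}(U_i,U_j\mid Z)=-\beta_i\beta_j(1-\lambda)/\mathrm{Var}(Y).$$
If $|\beta_i|\le s$ throughout $C$, replace the inputs in $C$ by an independent copy. Otherwise $\lambda\le s^2$, and $|\beta_j|\le s$ for all inputs in $B$. In that case, replace these inputs by an independent copy, and replace $Y$ by $Z$ or $1-Z$ using (4).

Either way, $\mu$ is within $O(Ns)$ of a law that equals its own split. Splitting increases total variation by a factor of at most 3, as one sees by replacing first $\mu(Z,B)$ and then $\mu(C\mid Z)$. So $\gamma=O(Ns)$. ∎

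**Proof of Lemma 14.** Suppose every threshold has difference below $\kappa$. Draw $Z$, and then two independent samples from $\mu(\cdot\mid Z)$. Let $\Pi$ be this law, and let $\Pi'$ be the law after exchanging the two $C$-parts. Each sample has law $\sigma$ under $\Pi'$, so $d_{\rm TV}(\Pi,\Pi')\ge\gamma$.

Let $\Lambda_1,\Lambda_2$ be the values of $\Lambda$ on the two samples, and $\Lambda_3,\Lambda_4$ its values after the exchange. Given $Z$, the law $\mu$ is $\Lambda$ times a product of one-variable factors. Those factors cancel, so $\Pi'/\Pi=\Lambda_3\Lambda_4/(\Lambda_1\Lambda_2)$ wherever $\Pi>0$.

Let $E$ be the event that all four values are at least $\kappa$. It is invariant under the exchange. We have $\mu(\Lambda<\kappa)\le\kappa$, hence $\sigma(\Lambda<\kappa)\le2\kappa$, and so $\Pi(E^c)=\Pi'(E^c)\le6\kappa$.

Put $\ell_i=\ln\max(\Lambda_i,\kappa)$ and $L=\ell_1+\ell_2-\ell_3-\ell_4$. Integrating over thresholds gives $\mathbb E_\Pi L\le2\kappa\ln(1/\kappa)$. Also $|L|\le2\ln(1/\kappa)$. By antisymmetry of $L$ and Cauchy–Schwarz,
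$$14\kappa\ln\tfrac1\kappa\ge\mathbb E_\Pi[L\mathbf 1_E]=\tfrac12\sum_E(\Pi-\Pi')\ln\frac\Pi{\Pi'}\ge\sum_E\frac{(\Pi-\Pi')^2}{\Pi+\Pi'}\ge2(\gamma-6\kappa)^2.$$
This is false for $\kappa=c_0\gamma^3$. The last assertion follows by separating the cases $Y=0$ and $Y=1$. ∎

### A.3 Testing with $2^{d/2}$ samples

**Proof of Lemma 15.** Estimate each one-bit marginal $p_i$ of $D_0$ to within $1/(2N)$. Let $\nu$ be the product of the distributions $\nu_i=(1-1/N)\hat p_i+1/(2N)$. Then $\nu_i\ge1/(2N)$, and $\prod_ip_i\le4\nu$ on any set of coordinates.

Let $p,q$ be sub-probability measures on at most $d+1$ bits. Draw $m$ independent uniform signs $s_i$. Draw $x_i$ from $p$ or $q$ according to $s_i$, and treat the missing mass as a point that never collides. Put $k_{ij}=4\cdot\mathbf 1[x_i=x_j]/\nu(x_i)$, and let $\hat\chi$ be the average of $s_is_jk_{ij}$ over pairs. Its mean is $\chi=\sum(p-q)^2/\nu$. If $p,q\le M\nu$, then Cauchy–Schwarz and the variance formula for U-statistics give
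$$\|p-q\|_1^2\le\chi\le M\|p-q\|_1,\quad\mathbb Ek_{12}^2\le32M^22^d,\quad\mathrm{Var}\,\hat\chi=O\Big(\frac{M^2}m+\frac{M^22^d}{m^2}\Big).\tag{8}$$

*The tester.* Consider each set $S$ of at most $d+1$ coordinates, each $j\notin S$ and each bit $z$. Let $p,q$ be the marginals on $S$ of $D_0,D_1$ restricted to $x_j=z$, without normalizing. Take $M=16N/\gamma$ and $m=O(2^{d/2}M^2/\gamma^4)$. Vote to reject if $\hat\chi\ge\gamma^2/2$ and the average of $k_{ij}^2$ is at most $3200M^22^d$.

If $D_0=D_1$, the signs are independent of the points. Chebyshev's inequality, conditional on the points, makes such a vote unlikely.

In the other case, let $S$ be the family and $j$ the coordinate of $Z$. Some $z$ has $\|p-q\|_1\ge\gamma$, and hence $\Pr[Z=z]\ge\gamma/2$. Independence of the inputs gives $p\le8N\nu$ and $q\le8N\nu/\Pr[Z=z]\le M\nu$. By (8), a vote to reject is likely.

For each $(S,j,z)$, take a majority of $O(d\log N)$ votes, and reject if any majority does. The same samples serve all triples.

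*Subsets of atoms.* Build $\nu$ from $P$ with $N=n$. Let $p=P_S$, and let $q$ be the product of its marginals. By Lemma 10, all but at most one member of $S$ are mutually independent, so $p,q\le8n\nu$. By (8), $t(S)\le\theta/(16n)$ implies $\chi\le\theta$, while $t(S)>\sqrt\theta$ implies $\chi>4\theta$. Estimate $\chi$ to within $\theta$.

In the unate case, $P_S$ is a product or the law of a unate node with independent inputs. This follows from Lemma 10, because averaging and one-bit channels preserve unateness. Let $\beta$ be the largest absolute covariance between distinct members of $S$. By (7), $\beta\le t(S)\le2n\beta$, so it suffices to estimate covariances. ∎
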